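# The Worst-Case Feedback Cost of Estimation-Induced Outage Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimation-induced outage capacity of a discrete memoryless channel is attained by an input distribution adapted to the receiver's estimate. The transmitter, however, learns about this estimate through a finite number of feedback bits. We determine how many bits are needed in the worst case over estimation models with $k$ input letters. For a fixed outage probability and fixed $0<r<1$, selecting an input distribution that retains the fraction $r$ of the capacity takes $k\log_2\frac1{1-r}+O(\log k)$ bits. The converse holds already for binary outputs. As $k\to\infty$, the fraction of the mean outage capacity guaranteed by $bk$ bits tends to $1-2^{-b}$. The linear cost is caused by estimation errors: with an exact estimate the cost is $k^{r+o(1)}$ bits, and $O(\log k)$ bits if the output alphabet is fixed. We also find the exponent for posteriors supported on $k^\kappa$ channels. For a fading channel with $M$ transmit antennas and one receive antenna, worst-case estimation errors raise the feedback needed for a fixed SNR loss, at unchanged outage probability, from $O(M)$ to $\Theta(M^2)$ bits.

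## 1. Introduction

A wireless link that must meet a quality of service requirement usually adapts its code to an estimate of the channel. Two imperfections limit this adaptation. The estimate differs from the true channel, and only a short description of it reaches the transmitter. We study how the first imperfection affects the required length of the description.

We begin with the framework of Piantanida, Matz and Duhamel [1]. A discrete memoryless channel (DMC) $W_\theta$ stays fixed during a block. The receiver has an estimate $\hat\theta$ and knows the posterior law of $\theta$. A rate is achievable with outage probability $\gamma$ if decoding is reliable on a set of states of posterior probability at least $1-\gamma$. The largest such rate is the estimation-induced outage capacity $C(\gamma,\hat\theta)$. In [1] it is expressed as the maximum of an outage rate $\mathscr C(\gamma,\hat\theta,P)$ over input probability masses (PMs) $P$.

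The maximizing PM depends on the receiver's estimate, so the formula need not be achievable with limited feedback. The extended version [2] handles this case by conditioning on the transmitter's estimate instead. With $B$ feedback bits per block, at most $2^B$ input PMs are available. We therefore compare

$$
\bar C_B(\gamma)=\sup_{|\mathcal L|\le 2^B}E_{\hat\theta}\Big\{\max_{P\in\mathcal L}\mathscr C(\gamma,\hat\theta,P)\Big\}
\quad\text{with}\quad
\bar C(\gamma)=E_{\hat\theta}\{C(\gamma,\hat\theta)\},
\tag{1}
$$

where $\mathcal L$ is a list of input PMs. We find the asymptotically smallest possible ratio of these quantities, and we show how the feedback cost depends on the uncertainty left by the estimate (Section 2).

Most earlier work assumes that the receiver knows the channel. Shulman and Feder [4] bound the loss from using the uniform input on every channel, which corresponds to $B=0$. Lau, Liu and Chen [5] treat the design of finite feedback for a given channel law as a quantization problem. Bounds for beamforming and covariance codebooks appear in [6] and [7]. Finite training is included in the recent work [8], under a mean-squared-error criterion.

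Our proofs lead to the problem of describing a PM $P$ by a PM $P'\ge rP$. Gagie [9] does this for $r=1/4$ with $2k-2$ bits, and Tang [10] studies the related covering problem for Kullback–Leibler divergence. We obtain the exact leading term for every $r$; at $r=1/4$ it is about $0.415k$. The direct part is a random covering argument in the manner of Rogers [11]. The main contributions are the matching converse, its realization by estimated channels, and the comparison with exact estimates.

In the scalar Ricean example of [1], a Gaussian input is optimal for every estimate, and only its power and rate need to be adapted. Section 4 considers several transmit antennas, where the shape of the input matters as well.

## 2. Problem Statement and Main Result

This section defines the feedback cost and states our results for DMCs. We write $\log$ for the binary logarithm. The outage probability $0\le\gamma<1$ and the fraction $0<r<1$ are fixed, and implied constants may depend on all fixed parameters.

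### 2.1 Problem Definition

Let $\mathscr X=\{1,\dots,k\}$. An *estimation model* consists of a finite output alphabet $\mathscr Y$, a random estimate $\hat\theta$, and, for each value of the estimate, a posterior law on DMCs from $\mathscr X$ to $\mathscr Y$. Following [1], put

$$
\mathscr C(\gamma,\hat\theta,P)=\sup_{\Lambda:\,\Pr(\Lambda|\hat\theta)\ge1-\gamma}\ \inf_{\theta\in\Lambda}I(P,W_\theta),
\qquad
C(\gamma,\hat\theta)=\max_P\mathscr C(\gamma,\hat\theta,P).
$$

A list $\mathcal L$ *retains the fraction $r$ at $\hat\theta$* if

$$
\max_{P\in\mathcal L}\mathscr C(\gamma,\hat\theta,P)\ge r\,C(\gamma,\hat\theta).
\tag{2}
$$

Let $B^*(k,r)$ be the least integer $B$ such that every model with $k$ inputs has a list of at most $2^B$ PMs satisfying (2) at all its estimates. The list may depend on the model. Define $B^*(k,r;K,q)$ in the same way for models with at most $q$ outputs in which each posterior is supported on at most $K$ channels. The case $K=1$ is that of an exact estimate.

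Lists capture the operational problem. Given $2^B$ encoders of length $n$, let $P_j$ be the law of the letter sent by encoder $j$ at a uniformly chosen time. Suppose that at $\hat\theta$ the receiver selects encoder $j$ and recovers uniformly distributed data of rate $R$, with error probability at most $\epsilon$ outside a set of states of posterior probability at most $\gamma$. Fano's inequality and concavity of mutual information give

$$
(1-\epsilon)R\le\mathscr C(\gamma,\hat\theta,P_j)+1/n .
$$

Our converses thus apply to all codes and all quantizers of the estimate. In the other direction, for each $P$ and $R$ there is one sequence of codes whose maximum error probability vanishes on every $W$ with $I(P,W)>R$ [3, Ch. 10]. The transmitter must also be told the rate. At resolution $\tau$ this takes $\lceil\log(1+\tau^{-1}\log k)\rceil$ further bits, which are not counted in (1) or in $B^*$.

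### 2.2 Feedback Theorems

**Theorem 2.1.** *As $k\to\infty$,*

$$
B^*(k,r)=k\log\frac1{1-r}+O(\log k).
$$

*More precisely, the following statements hold.*

1. *Direct part: For every $k\ge2$, one list of at most $4k(1-r)^{-(k-1)}\ln\frac{k^2}{1-r}$ PMs retains the fraction $r$ at every estimate of every model.*
2. *Converse part: For all large $k$ there is a model with binary outputs, and at most $k+1$ channels in each posterior, in which any list of $2^B$ PMs retains the fraction $r$ with probability at most*
$$
2^B\,k^{10/(1-r)}(1-r)^k .
\tag{3}
$$

*In addition, for every fixed $b>0$,*

$$
\lim_{k\to\infty}\ \inf\ \frac{\bar C_{\lfloor bk\rfloor}(\gamma)}{\bar C(\gamma)}=1-2^{-b},
\tag{4}
$$

*where the infimum is over models with $k$ inputs and $\bar C(\gamma)>0$.*

Each additional feedback bit per input letter therefore halves the worst-case relative loss, and no quantizer does better.

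The model used for (3) has small capacity, has estimation errors that are large relative to that capacity, and uses the entire outage allowance. The next theorem removes each of these features in turn.

**Theorem 2.2.** *In each of the following cases there are binary-output models, for all large $k$, in which any list of at most $2^{bk}$ PMs satisfies (2) with probability at most $2^{-\Omega(k)}$.*

*(i) The fraction $r$ is arbitrary and $0<b<\log\frac1{1-r}$. At every estimate the capacity is at least a positive constant independent of $k$.*

*(ii) The numbers $b,\sigma>0$ are arbitrary, and $r<1$ is chosen depending on them. The capacity is at least $1-\sigma$ bits, and all transition probabilities lie within $\sigma$ of those of one fixed channel.*

*(iii) The fraction $r$ is arbitrary, the outage probability on the left of (2) is relaxed to any fixed $\gamma'\in[\gamma,1)$, and $b=r(1-\gamma')^2/11$.*

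Our third result shows that a linear cost requires a posterior with many channels.

**Theorem 2.3.** *Let $K=k^{\kappa+o(1)}\ge1$ and $q=k^{\upsilon+o(1)}\ge2$, where $0\le\kappa\le1$, $\upsilon\ge0$ and $\kappa+\upsilon>0$. Then*

$$
B^*(k,r;K,q)=k^{\max\{\kappa,\ r\min(1,\kappa+\upsilon)\}+o(1)} .
\tag{5}
$$

*For unrestricted output alphabets the exponent is $\max\{\kappa,r\}$. For an exact estimate and fixed $q$,*

$$
B^*(k,r;1,q)\le(q+1)\log k+O(1).
\tag{6}
$$

With binary outputs and an exact estimate, $O(\log k)$ bits thus retain any fixed fraction below one. By Theorem 2.2(ii), this fails as soon as errors of any fixed size $\sigma>0$ are allowed.

## 3. Proof of the Feedback Theorems

We first state a covering result that does not involve channels. We then construct estimation models in which retaining capacity forces such a covering.

### 3.1 Domination Lemma

**Theorem 3.1.**

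1. *Direct part: Let $\mathcal K$ be a compact convex set of dimension $d\ge1$. There is a list $\mathcal L\subset\mathcal K$ of size at most*
$$
4d(1-r)^{-d}\ln\frac{(d+1)^2}{1-r}
$$
*that meets $rP+(1-r)\mathcal K$ for every $P\in\mathcal K$.*

2. *Converse part: Let $t$ lie in a fixed compact subset of $(0,1)$, let $k$ be sufficiently large, and put $\alpha=4\ln k/(tk)$. There is a random PM $P$ on $\mathscr X$, with nonzero entries in $[k^{-3},\alpha]$ and with $|\sum_x(-1)^xP(x)|\le2k^{-1/3}/t$, such that for every fixed PM $P'$ and every $0\le c\le1$,*
$$
\Pr\Big(\sum_x\big(tP(x)-P'(x)\big)^+\le c\Big)\le 2k(1-t)^k\exp\Big(\frac{1+3k\sqrt c}{1-t}\Big).
\tag{7}
$$

The proof is in Appendix A. For $c=0$, the event in (7) is $P'\ge tP$.

### 3.2 Binary-Output Models

Given numbers $\rho_x\in[0,1]$, consider the channel

$$
W(y|x)=\tfrac12\big(1+(-1)^x\rho_xy\big),\qquad y\in\{-1,1\}.
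$$

Let $f(\rho)=1-H_2\big(\frac{1+\rho}2\big)$, where $H_2$ is the binary entropy function. For every PM $P'$,

$$
I(P',W)=\sum_xP'(x)f(\rho_x)-f\Big(\sum_x(-1)^xP'(x)\rho_x\Big).
\tag{8}
$$

The function $f$ is an even power series with nonnegative coefficients, $f(0)=0$ and $f(1)=1$. Hence $0\le f(p\rho)\le p^2f(\rho)$ for $|p|\le1$.

Several models below have one *idle* state of posterior probability $\gamma$, and finitely many *live* states that share the remaining probability equally. A set $\Lambda$ of probability at least $1-\gamma$ then contains either the idle state or all live states. Consequently, a rate that the idle state cannot support must be supported by every live state.

*Proof of Theorem 2.1.* Apply the direct part of Theorem 3.1 to the simplex. If $P'=rP+(1-r)S$ for a PM $S$, then concavity and nonnegativity give $I(P',W)\ge rI(P,W)$ for every $W$. Choosing $P$ optimal for $\hat\theta$ proves the direct part.

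For the converse, put $t=r-8\ln k/k$, so that $r/2\le t<r$ for large $k$. Let the estimate be the random PM $P$ of Theorem 3.1, and put $R=k^{-3}$. In the idle state all $\rho_x$ vanish. There is one live state for each $x$ in the support of $P$. In that state

$$
f(\rho_x)=R/P(x)\le1,\qquad \rho_{x'}=0\quad(x'\ne x).
$$

By (8), the channel $W$ of this state satisfies

$$
I(P',W)\le R\,\frac{P'(x)}{P(x)},\qquad I(P,W)\ge R\big(1-P(x)\big).
$$

It follows that $R(1-\alpha)\le C(\gamma,\hat\theta)\le R$. A PM $P'$ that retains the fraction $r$ must therefore satisfy $P'\ge r(1-\alpha)P\ge tP$. By (7), this event has probability at most

$$
2ke^{1/(1-r)}(1-t)^k\le2e^{1/(1-r)}k^{1+8/(1-r)}(1-r)^k .
$$

A union bound over the list gives (3) for large $k$. The two parts together give the formula for $B^*(k,r)$.

If $r<1-2^{-b}$, the list in the direct part has at most $2^{\lfloor bk\rfloor}$ elements for large $k$, so the ratio in (4) is at least $r$. If $r>1-2^{-b}$, then (3) tends to zero for $B=\lfloor bk\rfloor$. In the model above this gives $\bar C_B\le r\bar C+o(R)$, while $\bar C\ge R(1-\alpha)$. This proves (4). ∎

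The converse in (4) also holds when outage is conditioned only on the feedback index, as in [2]. Given that index, the idle state still has probability $\gamma$. A positive rate must therefore be supported by every live state of almost every estimate mapped to that index.

*Proof of Theorem 2.2.* Parts (i) and (ii) use one construction. Choose $t<1$ with $b<\log\frac1{1-t}$, and then $0<c<1/3$ small enough that

$$
b<\log\frac1{1-t}-\frac{3\sqrt c\,\log e}{1-t}.
\tag{9}
$$

Fix $0\le\rho<1$ and put $\Delta=1-f(\rho)$. Since $H_2(p)\ge2p$ on $[0,1/2]$, we have $\Delta\ge1-\rho$. For $A\subset\mathscr X$, let $W_A$ have $\rho_x=1$ on $A$ and $\rho_x=\rho$ elsewhere.

The estimate is again the random PM $P$. The idle channel is $W_\varnothing$, and the live channels are the $W_A$ with $c\le P(A)\le c+\alpha$. Every set of $P$-mass at least $c$ contains a live set, because the entries of $P$ are at most $\alpha$.

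For a live $A$ and the input $P$, the argument of the last term in (8) has absolute value at most $(1-\rho)c+o(1)$, uniformly in $A$ and $P$. That term is thus at most $\Delta c^2+o(1)$. For large $k$ we obtain

$$
C(\gamma,\hat\theta)\ge f(\rho)+\Delta c(1-2c).
\tag{10}
$$

On the other hand, $I(P',W_A)\le f(\rho)+\Delta P'(A)$ for all $P'$ and $A$. Suppose that

$$
\mathscr C(\gamma,\hat\theta,P')\ge f(\rho)+\Delta t(c+\alpha).
\tag{11}
$$

The idle state cannot support this rate, so $P'(A)\ge tP(A)$ for every live $A$. The set $\{x:P'(x)<tP(x)\}$ then contains no live set, and its $P$-mass is less than $c$. Hence the event in (7) occurs. By (7) and (9), a list of $2^{bk}$ PMs contains one satisfying (11) with probability at most $2^{-\Omega(k)}$.

It remains to choose the parameters so that retaining the fraction $r$ implies (11). For (i), take $\rho=0$, $t<r$, and $c$ so small that $t<r(1-2c)$. For (ii), take $c$ so small that $t<1-3c$, and take $\rho$ with $1-\rho\le\sigma$ and $f(\rho)\ge1-\sigma$. Then set

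$$
r=\frac{f(\rho)+\Delta c(1-3c)}{f(\rho)+\Delta c(1-2c)} .
$$

In both cases the implication follows from (10) and $\alpha\to0$. The stated capacity bounds also follow from (10). In (ii), every $W_A$ is entrywise within $\sigma$ of $W_{\mathscr X}$.

For (iii), let $K$ be an integer with

$$
2\le K\le\frac{(1-\gamma')rk}{4e}.
$$

The estimate is a uniformly random $K$-element set $S\subset\mathscr X$. The state is a uniform letter $x\in S$, with $\rho_x=1$ and all other $\rho_{x'}$ zero. The uniform PM on $S$ shows that $C(\gamma,\hat\theta)\ge1/K-1/K^2\ge1/(2K)$.

In state $x$ we have $I(P',W)\le P'(x)$. A successful $P'$ must therefore give mass at least $r/(2K)$ to at least $j=\lceil(1-\gamma')K\rceil$ letters of $S$. At most $2K/r$ letters have that much mass, so a fixed $P'$ succeeds with probability at most

$$
\binom Kj\Big(\frac{2K}{rk}\Big)^j\le\Big(\frac{2eK}{(1-\gamma')rk}\Big)^j\le2^{-(1-\gamma')K}.
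\tag{12}
$$

Take the largest allowed $K$ and use $4e<11$. ∎

### 3.3 Posteriors with Few Channels

The direct part of Theorem 2.3 rests on the following lemma, proved in Appendix A. Its bound does not depend on the output alphabets or on how small the mutual informations are.

**Lemma 3.2.** *Let $r<\beta<1$. For any PM $P$ on $n$ letters and any DMCs $W_1,\dots,W_K$ on these letters, there is a type $P'$ with denominator at most $c_{r,\beta}(K+n^\beta)\log(2K)$ such that*

$$
I(P',W_i)\ge r\,I(P,W_i)\quad\text{for all }i .
$$

*Proof of Theorem 2.3.* Fix an estimate and an optimal PM $P$. The output laws and conditional output entropies of the $K$ channels are determined by $Kq$ linear functions of $P$. By Carathéodory's theorem we may therefore assume that $P$ is supported on at most $n=\min(k,Kq+1)$ letters.

By Lemma 3.2, the list of all types with denominator at most $c_{r,\beta}(K+n^\beta)\log(2K)$ retains the fraction $r$. Indexing this list takes

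$$
O\big((K+n^\beta)\log(2K)\log k\big)
$$

bits. Letting $\beta\downarrow r$ gives the upper bound in (5). For unrestricted outputs use $n=k$. To obtain (6), describe the support, which has at most $q+1$ letters, and apply the direct part of Theorem 2.1 on it.

For the converse, (12) with $\gamma'=\gamma$ gives $B^*\ge k^{\kappa-o(1)}$ when $\kappa>0$. Here we reduce $K$ to the largest value allowed in (12) if necessary. It remains to obtain the second exponent in (5). We work in nats and put

$$
K_1=\min\Big\{\max(1,K-1),\Big\lfloor\frac k{\ln k}\Big\rfloor\Big\},\qquad
\ell=\min\Big\{q-1,\Big\lfloor\frac k{K_1\ln k}\Big\rfloor\Big\},\qquad n=K_1\ell .
$$

Then $n\le k/\ln k$ and $n=k^{\min(1,\kappa+\upsilon)+o(1)}$.

The estimate is a uniformly random sequence of disjoint $\ell$-element sets $S_1,\dots,S_{K_1}$, with union $S$. In live state $i$, the letters of $S_i$ produce the distinct outputs $1,\dots,\ell$, and all other letters produce $0$. If $K\ge2$, there is also an idle state with constant output. If $K=1$, the single live state has probability one. In either case a positive rate must be supported by all live states.

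The uniform PM on $S$ gives $C(\gamma,\hat\theta)\ge(\ln n)/K_1$. For a fixed PM $P'$, put $\omega(x)=P'(x)\ln(e/P'(x))$. Since $-(1-p)\ln(1-p)\le p$, the mutual information in state $i$ is at most $\sum_{x\in S_i}\omega(x)$. Retaining the fraction $r$ thus requires

$$
\sum_{x\in S}\omega(x)\ge r\ln n .
\tag{13}
$$

Fix $0<\epsilon<r$ and put $m=n^{r-\epsilon}$. Letters with $P'(x)\ge1/m$ contribute at most $\ln(em)$ to (13). Let $V$ be the contribution of the other letters. Each of its terms is at most $1/\lambda$, where $\lambda=m/\ln(em)$, and

$$
EV\le\frac nk(1+\ln k)\le2 .
$$

The exponential moment of a sum sampled without replacement is at most that of the sum sampled with replacement [12, Thm. 4]. Together with $e^u\le1+2u$ on $[0,1]$, this gives $Ee^{\lambda V}\le e^{4\lambda}$. For large $k$, the probability of (13) is therefore at most

$$
\Pr(V\ge\epsilon\ln n-1)\le e^{-\lambda(\epsilon\ln n-5)}\le e^{-\epsilon m/2}.
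$$

Hence $B^*=\Omega(n^{r-\epsilon})$ for every such $\epsilon$, which completes the proof. ∎

## 4. Multi-Antenna Results and Discussion

We now apply the same approach to a fading channel with several transmit antennas. As in the numerical study of [1], losses are measured in SNR.

### 4.1 Channel Model

Within a block, $Y[i]=h^*X[i]+Z[i]$, where $h\in\mathbb C^M$, $M\ge2$, and the noise is i.i.d. $\mathcal{CN}(0,1)$. The transmit covariance belongs to

$$
\mathcal K=\{Q\succeq0:\operatorname{tr}Q=1\},
$$

a convex set of dimension $M^2-1$. The posterior of $h$ is any finitely supported law. By the coding theorem for compound Gaussian channels [13], the outage rate with covariance $Q$ is $\log(1+s(\gamma,\hat\theta,Q))$, where

$$
s(\gamma,\hat\theta,Q)=\max_{\Lambda:\,\Pr(\Lambda|\hat\theta)\ge1-\gamma}\ \min_{h\in\Lambda}h^*Qh
$$

is the effective SNR. Let $B^*_{\rm ant}(M,r)$ be the least integer $B$ such that every such model has a list of at most $2^B$ covariances that retains the fraction $r$ of the optimal effective SNR at every estimate.

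### 4.2 Results and Discussion

**Theorem 4.1.** *For all $M\ge2$ and $0<r<1$,*

$$
B^*_{\rm ant}(M,r)\ge\max\Big\{(M^2-1)\log\frac r{1-r},\ M\Big\lfloor\frac{rM}e\Big\rfloor\log e\Big\},
$$

$$
B^*_{\rm ant}(M,r)\le\Big\lceil(M^2-1)\log\frac1{1-r}+\log\Big(4M^2\ln\frac{M^4}{1-r}\Big)\Big\rceil .
$$

*In particular, $B^*_{\rm ant}(M,r)=\Theta(M^2)$ for fixed $r$.*

*Proof.* The list from the direct part of Theorem 3.1 contains, for every $Q\in\mathcal K$, some $Q'\succeq rQ$. This gives the upper bound.

For the lower bound, let the estimate be a matrix $Q\in\mathcal K$. Fix $0<\tau<r$ and put $Q_\tau=(1-\tau)Q+\tau I/M$. The idle state is $h=0$. The live states are $h=w/\sqrt{w^*Q_\tau w}$, where $w$ ranges over a finite net of the unit sphere. The covariance $Q_\tau$ has effective SNR $1$.

The ratio $w^*Q'w/w^*Q_\tau w$ is uniformly continuous in $w$, uniformly over $Q,Q'\in\mathcal K$. For a fine enough net, $s(\gamma,\hat\theta,Q')\ge r$ therefore implies

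$$
Q'\succeq(r-\tau)Q_\tau\succeq tQ,\qquad t=(r-\tau)(1-\tau).
$$

We bound the probability of $Q'\succeq tQ$, for fixed $Q'$, under two laws of $Q$.

First let $Q$ be uniform on $\mathcal K$. The event implies $Q\in t^{-1}\big(Q'-(1-t)\mathcal K\big)$, so its probability is at most $((1-t)/t)^{M^2-1}$.

Next let $Q=GG^*/\|G\|_F^2$, where $G$ is uniform in the Frobenius unit ball of $\mathbb C^{M\times j}$. The event implies $tGG^*\preceq Q'$. Hence $\sqrt t\,G=Q'^{1/2}F$ for a contraction $F\in\mathbb C^{M\times j}$, and $\|F\|_F\le\sqrt j$. The map $F\mapsto Q'^{1/2}F$ multiplies volume by $(\det Q')^j\le M^{-Mj}$. The probability is thus at most $(j/(tM))^{Mj}$.

A list that serves all estimates has size at least the reciprocal of either bound. Let $\tau\downarrow0$ and take $j=\lfloor rM/e\rfloor$; the case $j=0$ is trivial. ∎

With an exact estimate, a single beam is optimal. A random beam retains the fraction $r$ of the SNR with probability $(1-r)^{M-1}$ [6]. A union bound over a $1/M$-net of channel directions then shows that $(M-1)\log\frac1{1-r}+O(\log M)$ bits suffice.

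For $M=16$ and a loss of $1$ dB, this leading term is about $34$ bits. Theorem 4.1 places the worst-case cost with estimation errors between $498$ and $596$ bits. The lower bound concerns arbitrary posteriors and an unchanged outage probability. It does not assert that a particular Ricean model needs this much feedback.

## 5. Conclusions

We have determined how much of the estimation-induced outage capacity can be guaranteed with finite feedback. For large input alphabets, $b$ bits per input letter guarantee asymptotically the fraction $1-2^{-b}$, and no larger fraction holds for all estimation models. An exact estimate needs only a sublinear number of bits. With $M$ transmit antennas, worst-case estimation errors make the cost quadratic in $M$. The exact constant in this quadratic law remains open, as does the exact constant for DMCs when the outage probability may be relaxed.

## Appendix A. Auxiliary Results

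This appendix proves Theorem 3.1 and Lemma 3.2.

*Proof of Theorem 3.1, direct part.* We follow the covering argument of [11]. Translate $\mathcal K$ so that its centroid is the origin. The classical centroid inclusion then gives $-\mathcal K\subset d\mathcal K$. Put

$$
u=1-r,\qquad\delta=\frac u{(d+1)^2},\qquad u'=\frac{ud}{d+1}.
$$

Choose a maximal family $P_1,\dots,P_J\in\mathcal K$ for which the sets $rP_i+\delta\mathcal K$ are disjoint. These sets lie in $\mathcal K$, so $J\le\delta^{-d}$. By maximality, every $P\in\mathcal K$ has an index $i$ with

$$
rP_i\in rP+\delta(\mathcal K-\mathcal K)\subset rP+(d+1)\delta\mathcal K .
$$

For this index, $rP_i+u'\mathcal K\subset rP+u\mathcal K$. It therefore suffices to meet the $J$ sets $rP_i+u'\mathcal K$.

Each of them lies in $\mathcal K$ and has relative volume $(u')^d\ge u^d/e$. The probability that $N$ independent uniform points miss one of them is at most $Je^{-Nu^d/e}$. This is less than one for

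$$
N=\lfloor e\,d\,u^{-d}\ln(1/\delta)\rfloor+1\le4d\,u^{-d}\ln(1/\delta).\qquad∎
$$

*Proof of Theorem 3.1, converse part.* Let $X_1,\dots,X_k$ be independent. Each equals $0$ with probability $1-t$ and is otherwise exponential with mean one. This law is known as the optimal input of the additive exponential noise channel [14]. We use it because the moment computed in (14) below is exponential in $v$, so that the resulting bound does not depend on how $P'$ distributes its mass.

Put $\Sigma=\sum_xX_x$. Let $\mathcal E$ be the event that all nonzero $X_x$ lie in $[k^{-2},2\ln k]$ and that

$$
tk/2\le\Sigma<k,\qquad\Big|\sum_x(-1)^xX_x\Big|\le k^{2/3}.
$$

A union bound and Chebyshev's inequality give $\Pr(\mathcal E)\ge1/2$ for large $k$, uniformly over the allowed $t$. Let $P$ have the law of $X/\Sigma$ conditioned on $\mathcal E$. The stated properties of its entries follow at once.

Fix $P'$ and $0<c\le1$. Put

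$$
s=\frac1{1-t},\qquad\lambda=s-1=ts,\qquad\nu=\lambda(1+c^{-1/2}).
$$

Since $t/\lambda=1-t$, for every $v\ge0$ we have

$$
\begin{aligned}
Ee^{sX_x-\nu(X_x-v)^+}
&=1-t+\frac t\lambda(e^{\lambda v}-1)+\frac{te^{\lambda v}}{\nu-\lambda}\\
&=(1-t)(1+\sqrt c)\,e^{\lambda v}.
\end{aligned}
\tag{14}
$$

Fix an integer $0\le n<k$ and put $v_x=(n+1)P'(x)/t$. Suppose that $\mathcal E$ occurs, that $X/\Sigma$ satisfies the event in (7), and that $n\le\Sigma<n+1$. Then

$$
\Sigma\ge n,\qquad\sum_x(X_x-v_x)^+\le\frac\Sigma t\sum_x\Big(\frac{tX_x}\Sigma-P'(x)\Big)^+\le\frac{ck}t .
$$

By Markov's inequality, independence and (14), the unconditional probability of these two inequalities is at most

$$
e^{-sn+\nu ck/t}\,(1-t)^k(1+\sqrt c)^k\,e^{\lambda\sum_xv_x}.
$$

Here $\lambda\sum_xv_x=s(n+1)$ and $\nu c/t=s(c+\sqrt c)\le2s\sqrt c$. The bound is therefore at most $(1-t)^ke^{s+3sk\sqrt c}$. Summing over the $k$ values of $n$ and dividing by $\Pr(\mathcal E)$ proves (7). The case $c=0$ follows by letting $c\downarrow0$. ∎

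*Proof of Lemma 3.2.* Replacing a mixture by an empirical sample is a standard device for additive approximation; see [15]. To obtain a multiplicative guarantee, we first reweight $P$ by an optimality argument like that of Kiefer and Wolfowitz [16]. We then use the Jensen bound familiar from channel resolvability [17].

Work in nats, and choose $0<\epsilon<\beta/2$ with $(1-2\epsilon)(\beta-2\epsilon)\ge r$. Discard channels with $I(P,W_i)=0$. Let $U$ be uniform on the $n$ letters. Among the PMs

$$
(1-2\epsilon)P+\epsilon U+\epsilon S,
$$

with $S$ an arbitrary PM, let $P_*$ maximize $\sum_i\ln I(\cdot,W_i)$. Put

$$
I_i=I(P_*,W_i),\qquad D_i(x)=\mathcal D\big(W_i(\cdot|x)\,\|\,P_*W_i\big),\qquad G(x)=\sum_i\frac{D_i(x)}{I_i},
$$

where $\mathcal D$ is the Kullback–Leibler divergence. Concavity gives $I_i\ge(1-2\epsilon)I(P,W_i)$.

The derivative of the objective from $S$ toward another PM $S'$ is $\epsilon\sum_x(S'(x)-S(x))G(x)$. The optimal $S$ is thus supported on maximizers of $G$. Since $\sum_xP_*(x)G(x)\le K$, we obtain

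$$
D_i(x)/I_i\le K/\epsilon\quad\text{for all }i,x.
\tag{15}
$$

Let $\hat P$ be the type of $m$ independent samples from $P_*$, where

$$
m=\big\lceil\max\{m_0,\ K/\epsilon,\ (n/\epsilon)^\beta\}\big\rceil
$$

and $m_0$ is a large constant depending on $\epsilon$. Put $Y_i=I(\hat P,W_i)/I_i$. We have

$$
0\le Y_i\le\sum_x\hat P(x)D_i(x)/I_i .
$$

The right side has mean one and, by (15), variance at most one. Hence $EY_i^2\le2$.

We next show that $EY_i\ge\beta-\epsilon$. Write $Q=P_*W_i$, and let $L=W_i(y|x)/Q(y)$ with $(x,y)\sim P_*\times Q$. Then $EL=1$ and $L\le1/P_*(x)\le n/\epsilon$. Moreover,

$$
I_i=E\phi(L),\qquad\phi(z)=z\ln z-z+1 .
$$

By symmetry of the samples, and Jensen's inequality applied to all samples but the first,

$$
I_i-E\,I(\hat P,W_i)=E\,\mathcal D(\hat PW_i\|Q)\le E\Big[L\ln\Big(1+\frac{L-1}m\Big)\Big]=Eg(L),
$$

where

$$
g(z)=z\ln\Big(1+\frac{z-1}m\Big)-\frac{z-1}m .
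$$

For $z\le\sqrt m$, the inequality $\phi(z)\ge(\sqrt z-1)^2$ gives

$$
g(z)\le\frac{(z-1)^2}m\le\frac{4\phi(z)}{\sqrt m}.
$$

For $\sqrt m<z\le n/\epsilon$ we have $m\ge z^\beta$, and so

$$
g(z)\le z\big(1+(1-\beta)\ln z\big),\qquad\phi(z)\ge z(\ln z-1).
$$

If $m_0$ is large enough, both cases give $g\le(1-\beta+\epsilon)\phi$. This proves $EY_i\ge\beta-\epsilon$.

Finally, let $P'$ be the average of $T=\lceil4\epsilon^{-2}\ln(2K)\rceil$ independent copies of $\hat P$. Since $Y_i\ge0$ and $EY_i^2\le2$,

$$
Ee^{-aY_i}\le e^{-aEY_i+a^2}\qquad(a\ge0).
$$

With $a=\epsilon/2$, this shows that the average of the $T$ copies of $Y_i$ falls below $\beta-2\epsilon$ with probability at most $e^{-T\epsilon^2/4}\le1/(2K)$. Some outcome avoids this event for every $i$. For that outcome, concavity gives

$$
I(P',W_i)\ge(\beta-2\epsilon)I_i\ge r\,I(P,W_i)\quad\text{for all }i .
$$

The PM $P'$ is a type with denominator $mT$, as required. ∎
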